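\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Distribution of the threshold for the sparse symmetric perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

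\begin{document}

\begin{abstract}
Sah and Sawhney proved that the symmetric binary perceptron with Gaussian disorder has a critical window of constant width. We determine how far this survives when each constraint has only $d$ random signed entries, for $\log n\ll d\le n^{o(1)}$. In this range we find the limiting distribution of the threshold, up to a deterministic shift whose order we identify. For an explicit $d_*\asymp\log^2n$, the law of Sah and Sawhney holds when $d\ge(1+\eps)d_*$. It holds after a shift when $d\ge(1/4+\eps)d_*$. When $d\sim rd_*$ with $0<r<1/4$, the window is Gaussian and has width $n^{1/2-\sqrt r+o(1)}$.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\kappa>0$ is a constant and $d=d(n)$ is an integer with
\begin{equation}\label{eq:range}
d/\log n\to\infty,\qquad d\le n^{o(1)}.
\end{equation}

\begin{definition}\label{def:model}
A \emph{literal} is a uniformly random element of $\{\pm e_1,\dots,\pm e_n\}$. A \emph{row} is a list of $d$ independent literals $\eps_se_{i_s}$, which we identify with its sum $M$. The positions $s\in[d]$ are its \emph{slots}. A point $x\in\{\pm1\}^n$ \emph{satisfies} the row if $|x\cdot M|\le\kappa\sqrt d$. Given independent rows $M_1,M_2,\dots$, the \emph{threshold} $\tau$ is the least $m$ such that no $x$ satisfies all of $M_1,\dots,M_m$.
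\end{definition}

For fixed $n$, the vector $\sqrt{n/d}\,M$ becomes a standard Gaussian as $d\to\infty$. Thus this is a sparse version of the model studied by Sah and Sawhney \cite{SS23}.

\begin{definition}\label{def:constants}
For $Z\sim\cN(0,1)$ let $p_\infty=\PP[|Z|\le\kappa]$ and $\mu_2=\E[Z^2\mid |Z|\le\kappa]$, and put
\[
\alpha_c=\frac{\log2}{|\log p_\infty|},\quad \rho=\alpha_c(1-\mu_2)^2,\quad v=\frac{e^{\rho/\kappa^2}-1-\rho/\kappa^2}{4},\quad d_*=\Big(\frac{\kappa\log n}{\alpha_c(1-\mu_2)}\Big)^2.
\]
Let $B_k$ be a sum of $k$ independent uniform signs. Let $L$ be the largest integer with $L\le\kappa\sqrt d$ and $L\equiv d\pmod 2$, and put
\[
p=\PP[|B_d|\le L],\qquad \alpha=\frac{\log 2}{|\log p|},\qquad b=\frac{\PP[B_{d-1}=L+1]}{p},\qquad f=e^{-\alpha db}.
\]
\end{definition}

The constant $\rho$ is written $4\beta^2$ in \cite{SS23}, and it lies in $(0,1)$. The local limit theorem and integration by parts give
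\begin{equation}\label{eq:limits}
p\to p_\infty,\qquad b\sqrt d\to\frac{1-\mu_2}{\kappa},\qquad f=n^{-(1+o(1))\sqrt{d/d_*}}.
\end{equation}
Informally, $f$ is the chance that a given coordinate of a planted solution can be flipped.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. Let $Z^*\sim\cN(\frac14\log(1-\rho),-\frac12\log(1-\rho))$ and $Z'\sim\cN(0,vnf^2)$ be independent. There is a deterministic positive sequence $\Delta_n=\Theta(nf)$ such that
\begin{equation}\label{eq:main}
\sup_{m\in\mathbb Z}\bigg|\PP[\tau\le m]-\E\exp\Big(-\frac12e^{Z^*+Z'-\Delta_n}p^{\,m-\alpha n}\Big)\bigg|\to0 .
\end{equation}
\end{theorem}

With $Z'$ and $\Delta_n$ deleted, and with $p_\infty,\alpha_c$ in place of $p,\alpha$, this is the law found in \cite{SS23} for Gaussian disorder. The two new terms become visible at different sparsities.

\begin{corollary}\label{cor:regimes}
Assume \eqref{eq:range} and fix $\eps>0$.
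\begin{enumerate}
\item Formula \eqref{eq:main} holds with $Z'$ and $\Delta_n$ deleted if and only if $nf\to0$. This is the case for $d\ge(1+\eps)d_*$ and not for $d\le(1-\eps)d_*$.
\item The threshold is tight after a deterministic centering if and only if $nf^2=O(1)$. This is the case for $d\ge(1/4+\eps)d_*$, where $Z'$ may be deleted, and not for $d\le(1/4-\eps)d_*$.
\item If $nf^2\to\infty$, then $\big(|\log p|(\tau-\alpha n)+\Delta_n\big)/(\sqrt n f)$ converges in law to $\cN(0,v)$. In particular, if $d/d_*\to r\in[0,1/4)$, the window has width $n^{1/2-\sqrt r+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $d/d_*\to r\in(1/4,1)$ the first moment misplaces the threshold by $n^{1-\sqrt r+o(1)}$ constraints, yet the window keeps its width and shape. For smaller $r$, every exponent in $(0,1/2)$ occurs as the exponent of the window. We determine $\Delta_n$ only up to a constant factor, we give no rate in \eqref{eq:main}, and we make no claim outside \eqref{eq:range}.
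\end{remark}

\subsection{Previous work}
Aubin, Perkins, and Zdeborov\'a \cite{APZ19} introduced the symmetric perceptron. Its sharp threshold is due to Perkins and Xu \cite{PX21} and to Abbe, Li, and Sly \cite{ALS21}, who also proved that the number of solutions is asymptotically log-normal. Altschuler \cite{Alt23} bounded the window by $O(\log n)$, and Sah and Sawhney \cite{SS23} found the limit law. Recently Altschuler, Ascoli, and Perkins \cite{AAP26} obtained a law of the same form for random integer programs. Du, Gong, Huang, and Li \cite{DGHL26} found the free energy fluctuations for general even activations, throughout the second moment regime and on its critical boundary. These works concern dense constraints and compare the number of solutions with its mean. For $d\le(1-\eps)d_*$ the threshold is no longer governed by that mean.

For random $k$-SAT with $k-\log_2n\to\infty$, Frieze and Wormald \cite{FW05} showed that the first moment locates the threshold, and Coja-Oghlan and Frieze \cite{CF08} found a Gumbel law. For fixed $k\ge3$, Wilson \cite{Wil02} showed that the window has width $\Omega(\sqrt n)$, and the preprints \cite{OAI26} show that the threshold has variance $\Theta(n)$. The width is also known for $2$-SAT \cite{BBCKW01} and for constrained XORSAT \cite{PS16}. We know of no earlier result that follows the law of a satisfiability threshold from constant to polynomial width.

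\subsection{Cluster counting and the cavity heuristic}
Near the threshold the solutions form small, nearly orthogonal clusters. As in \cite{SS23}, we stop the process early and show that the remaining rows act like independent thinning. Here the objects being thinned are clusters. Counting clusters in place of solutions is an idea from statistical physics \cite{MPZ02}, used rigorously in \cite{CP12,DSS16} among other works.

We never compute the moments of the number $N$ of clusters precisely. Instead we study the change in $\log N$ when one row is added. This change has two random parts. The first depends on the signs in the row, and its variance is governed by the overlap of two clusters. It accumulates to $Z^*$. The second depends on how often the variables in the row are free. A variable of degree $D$ turns out to be free in about a fraction $(1-b)^D/2$ of the clusters. Degrees fluctuate on the scale $\sqrt d\asymp1/b$, so this fraction fluctuates by a constant factor. This part accumulates to $Z'$.

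The Efron--Stein inequality then shows that $\log N$ is, up to a negligible error, an explicit statistic of the degrees plus a combination of signed cycle counts. The argument never needs the location of the threshold. Adding one row or one variable at a time is the cavity method \cite{Tal11,PX21}, and the signed cycles are the analogues of those in \cite{ALR87,ALS21}.

\subsection*{Organization}
Section~\ref{sec:proof} deduces Theorem~\ref{thm:main} from a central limit theorem for $\log N$, and reduces the latter to a variance computation. Section~\ref{sec:prelim} proves the structural and Gaussian inputs. Section~\ref{sec:cavity} contains the cavity computations.

\subsection*{Notation}
Implicit constants may depend on $\kappa$ and on parameters declared fixed. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Set
\[
\phi=\max(f,n^{-1/2}),\qquad \eta=\phi^{0.9},\qquad \varsigma^2=-\tfrac12\log(1-\rho)+vnf^2\asymp n\phi^2 .
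\]
By \eqref{eq:range} and \eqref{eq:limits}, for all fixed $c,C>0$ we have $d^C\phi^c\to0$ and $e^{-cd}=n^{-\omega(1)}$. We use these two facts without comment.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We will need instances with slightly fewer than $n$ variables. The parameters $d,p,b,f,\phi,\eta$ always keep the values attached to $n$. Call $(n',m')$ \emph{near-critical} if
\[
n-2d\le n'\le n,\qquad |\log(2^{n'}p^{m'})|\le2n\phi^{0.95}.
\]
In that case $m'/n'=\alpha+O(\phi^{0.95})$, and so $e^{-m'db/n'}=(1+o(1))f$.

\begin{definition}
Let $G$ be an instance, that is, a list of rows on $n'$ variables. Join two solutions if their Hamming distance is at most $n'/4$. The connected components are the \emph{clusters}, and $N=N(G)$ is their number. The \emph{free set} $F(C)$ of a cluster $C$ consists of the coordinates that are not constant on $C$. We call $G$ \emph{clustered} if
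\begin{itemize}
\item $|F(C)|\le\eta n'$ for every cluster $C$, and
\item $(x\cdot y/n')^2\le\eta$ whenever $x\in C$, $y\in C'$ and $C'\ne\pm C$.
\end{itemize}
A collection of literals \emph{touches} $C$ if one of its variables lies in $F(C)$.
\end{definition}

If rows are added to a clustered instance, it stays clustered. Its new clusters are the nonempty sets of surviving points of the old ones.

\begin{proposition}\label{prop:structure}
Let $G$ be a random instance of near-critical size $(n',m')$. Let $X$ be its number of solutions, and let $X_{\rm close}$ be the number of ordered pairs of distinct solutions at distance at most $n'/4$.
\begin{enumerate}
\item $G$ is clustered with probability $1-n^{-\omega(1)}$.
\item $\E X_{\rm close}\le(e^{2nf}-1+o(1))\E X$ and $\E X^2=O\big((\E X)^2+e^{2nf}\E X\big)$.
\item $\E N\le e^{-cnf+o(1)}\E X$ for a constant $c>0$.
\end{enumerate}
\end{proposition}

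\begin{lemma}\label{lem:row}
Fix a clustered instance on $n'$ variables, a family $\cC$ of its clusters, and a number $V\ge\max(|\cC|,1/\eta)$. The following hold uniformly in these choices.
\begin{enumerate}
\item Let $M$ be a sum of $d$, $d-1$ or $d-2$ fresh literals. With probability at least $1-n^{-10}$, we have $|\cC'|=p|\cC|+o(V)$ for every family $\cC'$ with
\[
\{C\in\cC:\max_{x\in C}|x\cdot M|\le L-2\}\subseteq\cC'\subseteq\{C\in\cC:\min_{x\in C}|x\cdot M|\le L+2\}.
\]
\item Take $r\le d^2$ fresh literals and a set $A\subseteq\{\pm1\}^r$. Let $\cC'\subseteq\cC$ be a random family that contains an untouched $C\in\cC$ exactly when the vector of values of the literals on $C$ lies in $A$. Then $\E\big||\cC'|-2^{-r}|A||\cC|\big|\le\eta^{1/5}V$.
\end{enumerate}
\end{lemma}

Write $N_m$ for the number of clusters of $(M_1,\dots,M_m)$, and put $\ell_n=4d\sqrt n\,\phi$.

\begin{proposition}\label{prop:clt}
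There are deterministic $m_1$ and $a_n=\ell_n+O(1)$ such that $(n,m_1)$ is near-critical and $(\log N_{m_1}-a_n)/\varsigma$ converges in law to $\cN(0,1)$.
\end{proposition}

Finally, let $\psi(z)=\one[|\sum_sz_s|\le L]$ on $\{\pm1\}^d$. This function is even, so its Fourier coefficients $\widehat\psi(I)$ vanish for odd $|I|$. Two points at distance $\gamma n'$ both satisfy a random row with probability
\begin{equation}\label{eq:q}
q(\gamma)=\sum_{I\subseteq[d]}\widehat\psi(I)^2(1-2\gamma)^{|I|}\le p^2+(1-2\gamma)^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With high probability the instance at time $m_1$ is clustered and $1/\eta\le N_{m_1}\le e^{2\ell_n}$. Condition on such an instance. We follow the process in three stages and then estimate the shift.

\emph{Stage 1.} Let $m_2$ be the first time after $m_1$ with $N_{m_2}<1/\eta$. Before that time, apply Lemma~\ref{lem:row} with $V=N_m$. By part (1), with high probability every ratio $N_{m+1}/N_m$ is $p+o(1)$. Hence $m_2-m_1=O(\ell_n)$ and $N_{m_2}\asymp1/\eta$. By part (2), each ratio differs from $p$ by at most $\eta^{1/5}$ in conditional expectation. Since $\ell_n\eta^{1/5}=o(\varsigma)$, with high probability
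\begin{equation}\label{eq:stage1}
\log(N_{m_2}p^{\,m_1-m_2})=\log N_{m_1}+o(\varsigma).
\end{equation}

\emph{Stage 2.} Condition on the rows up to time $m_2$. Fix a large $K$ and choose $k=O(\log n)$ with $K'=N_{m_2}p^k\in[K,K/p)$. Pick a point $x_C$ in each cluster. The number of these points that survive $k$ more rows has mean $K'$. By \eqref{eq:q} its variance is at most $2K'+O(k\eta K^2)=O(K)$. The expected number of clusters that survive although $x_C$ does not is at most $N_{m_2}((p+d\eta)^k-p^k)=o(1)$. So $N_{m_2+k}=(1+O(K^{-1/3}))K'$ with probability $1-O(K^{-1/3})$.

\emph{Stage 3.} Now a bounded number of antipodal pairs of clusters remain. Take one point $x$ from each pair. For a fresh row, the vector $(x\cdot M/\sqrt d)_x$ is a normalized sum of $d$ independent bounded vectors with covariance $I+o(1)$, so it is asymptotically standard Gaussian. With high probability the row touches no cluster. Hence, for each fixed $j$, no solution survives $j$ more rows with probability $(1-p^j)^{N_{m_2+k}/2}+o(1)$. By monotonicity this is uniform in $j\ge0$.

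Letting $K\to\infty$ after $n\to\infty$, we obtain, uniformly in $m$,
\[
\PP[\tau\le m]=\E\exp\big(-\tfrac12N_{m_2}p^{\,m-m_2}\big)+o(1).
\]
Define $\Delta_n=\log(2^np^{m_1})-a_n+\frac14\log(1-\rho)$, and recall that $2^n=p^{-\alpha n}$. By \eqref{eq:stage1} and Proposition~\ref{prop:clt}, the law of $\log(N_{m_2}p^{\,\alpha n-m_2})$ is within $o(1)$ of that of $Z^*+Z'-\Delta_n$ in Kolmogorov distance. The test functions are bounded and monotone, so \eqref{eq:main} follows.

\emph{The shift.} Changing $\Delta_n$ by $o(1)$ does not affect \eqref{eq:main}. It therefore suffices to show that $\Omega(nf)-o(1)\le\Delta_n\le O(nf)+o(1)$, and we may pass to subsequences. Let $X$ count the solutions at time $m_1$. Then $\log(N_{m_1}/\E X)$ is asymptotically distributed as $Z^*+Z'-\Delta_n$. Note that $\E e^{Z^*}=1$.

If $nf$ is bounded then $Z'\to0$, and Fatou's lemma with Proposition~\ref{prop:structure}(3) gives $\Delta_n\ge cnf-o(1)$. If $nf\to\infty$ then $\varsigma=o(nf)$, and Markov's inequality gives $\Delta_n\ge(c-o(1))nf$.

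For the upper bound, suppose first that $nf\le1/4$. Since $\E X\ge\E N_{m_1}\to\infty$, Proposition~\ref{prop:structure}(2) shows that $N_{m_1}/\E X$ is bounded in $L^2$. Using $N_{m_1}\ge X-X_{\rm close}$, we get
\[
e^{-\Delta_n}=\E N_{m_1}/\E X+o(1)\ge2-e^{2nf}-o(1),
\]
which suffices. If $nf>1/4$, choose $m$ with $2^np^m\asymp e^{2nf}$. Proposition~\ref{prop:structure}(2) and the second moment method give $\PP[\tau>m]=\Omega(1)$. Then \eqref{eq:main} forces $\Delta_n\le2nf+O(\varsigma)=O(nf)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
The expectation in \eqref{eq:main} is the probability that
\[
\alpha n+\frac{W+Z^*+Z'-\Delta_n-\log2}{|\log p|}\le m,
\]
where $W$ is an independent standard Gumbel variable. Here $\Delta_n\asymp nf$, while $Z'$ has standard deviation $\sqrt{vn}\,f=o(nf)$. All three claims follow from this and \eqref{eq:limits}.
\end{proof}

\subsection{Reduction to a variance computation}
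Consider the first $m$ rows, where
\begin{equation}\label{eq:m}
0\le\log(2^np^m)\le n\phi^{0.95}.
\end{equation}

\begin{definition}\label{def:stats}
Let $D_i$ be the number of slots that carry variable $i$, and put
\[
t_i=\tfrac12(1-b)^{D_i},\qquad T=-\sum_it_i,\qquad \Phi=\Phi_m=\log(N_m+e^{3d}).
\]
For $k\ge1$, a \emph{potential $k$-cycle} consists of distinct rows $j_1,\dots,j_k$ together with an ordered pair $(s_l,s_l')$ of distinct slots in each, up to rotation and reversal. It is \emph{present} if, for all $l$ modulo $k$, slot $s_l'$ of row $j_l$ and slot $s_{l+1}$ of row $j_{l+1}$ carry the same variable. Its \emph{sign} is the product of the signs in these $2k$ slots. Let $Y_k$ be the sum of the signs of the present $k$-cycles, divided by its standard deviation.
\end{definition}

\begin{lemma}\label{lem:gauss}
For fixed $K$, the vector $\big((T-\E T)/(\sqrt{vn}\,f),Y_1,\dots,Y_K\big)$ converges in law to $\cN(0,I_{K+1})$.
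\end{lemma}

For a function $U$ of the rows let $\cE(U)=\sum_{j\le m}\E\Var_jU$, where $\Var_j$ is the variance over row $j$ with the others fixed. If $U_k$ is the part of the Hoeffding decomposition of $U$ that involves exactly $k$ rows, then $\cE(U)=\sum_kk\|U_k\|_2^2\ge\Var U$. This is the Efron--Stein inequality \cite{ES81}.

\begin{lemma}\label{lem:variance}
Under \eqref{eq:m} we have $\Var\Phi=O(n\phi^2)$. If also $e^{-3d}N_m\to\infty$ in probability, then
\begin{align}
\cE(\Phi-T)&\le\frac{\rho}{2(1-\rho)}+o(n\phi^2),\label{eq:dirichlet}\\
\Cov(\Phi,Y_k)^2&\to\frac{\rho^k}{2k}\qquad\text{for each fixed }k.\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Let $m_0$ be the least $m$ satisfying \eqref{eq:m}. Apply Proposition~\ref{prop:structure} at time $m_0$, with the Paley--Zygmund and Markov inequalities. With probability $\Omega(1)$, the instance is clustered, $X\ge\E X/2$, and
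\[
\sum_C|C|^2=X+X_{\rm close}=O(e^{2nf}\E X).
\]
Since $N\ge X^2/\sum_C|C|^2$, this gives $\E\Phi_{m_0}=\Omega(n\phi^{0.95})$, which exceeds $\ell_n$. On the other hand, if $2^np^m<1$ then $\E\Phi_m\le\log(1+e^{3d})<\ell_n$.

Let $m_1$ be the largest $m$ with $\E\Phi_m\ge\ell_n$. It satisfies \eqref{eq:m}. Lemma~\ref{lem:row}(1), with $V=N_{m_1}+e^{3d}$, shows that $\Phi_{m_1+1}\ge\Phi_{m_1}-O(1)$ with probability $1-O(n^{-10})$. As $0\le\Phi\le O(n)$, it follows that $a_n:=\E\Phi_{m_1}=\ell_n+O(1)$.

From now on $m=m_1$. We have $a_n-3d\ge d\sqrt n\,\phi$, so Chebyshev's inequality gives $e^{-3d}N_m\to\infty$ in probability. Thus $\Phi-\log N_m\to0$ in probability, and all of Lemma~\ref{lem:variance} applies.

Each term of $Y_k$ depends on $k$ rows and has mean zero over the signs of any one of them. So $Y_k$ lies in level $k$ of the Hoeffding decomposition. It is orthogonal to $T$, which does not depend on the signs. With $c_k=\Cov(\Phi,Y_k)$ we therefore have
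\[
\Var\Big(\Phi-T-\sum_{k\le K}c_kY_k\Big)\le\cE(\Phi-T)-\sum_{k\le K}kc_k^2\le\sum_{k>K}\frac{\rho^k}2+o(\varsigma^2).
\]
Apply Lemma~\ref{lem:gauss} and let $K\to\infty$, using $\sum_k\rho^k/(2k)=-\frac12\log(1-\rho)$.
\end{proof}

\section{Preliminaries for the cavity computations}\label{sec:prelim}

\subsection{Estimates on pair probabilities}
Let $H$ be the binary entropy in nats. Let $q_\infty(\gamma)$ be the probability that two standard Gaussians with correlation $1-2\gamma$ both lie in $[-\kappa,\kappa]$. We use the following facts about the Gaussian model, due to Abbe, Li, and Sly \cite{ALS21}; see also \cite{Alt23} and \cite[Lemma~3.1]{SS23}:
\begin{equation}\label{eq:ALS}
\rho<1,\qquad H(\gamma)+\alpha_c\log\big(q_\infty(\gamma)/p_\infty\big)<0\quad\text{for }0<\gamma<1/2 .
\end{equation}
Put $\theta=\widehat\psi(\{1,2\})/p$. By symmetry $d(d-1)p\theta=\E[(B_d^2-d)\one_{|B_d|\le L}]$, so the central limit theorem gives
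\begin{equation}\label{eq:theta}
\alpha d^2\theta^2\to\rho .
\end{equation}

The \emph{pattern} $\sigma(C)\in\{0,\pm1\}^{n'}$ of a cluster is $0$ on $F(C)$, and elsewhere it is the common value of the points of $C$. Put
\[
R(C,C')=\frac{\sigma(C)\cdot\sigma(C')}{n'},\qquad Q(C,C')=\frac{|F(C)\cap F(C')|}{n'} .
\]
In a clustered instance $|R|\le2\sqrt\eta$ unless $C'=\pm C$. For $z\in\{0,\pm1\}^d$ with $k$ zero entries, let $\chi(z)=\one[|\sum_sz_s|\le L+k]$. Let $\bar\chi(z)$ be the average of $\chi$ over the signs of the nonzero entries. Since $p=\PP[-L-1\le B_{d-1}\le L-1]$, we have
\begin{equation}\label{eq:b}
\PP[|B_{d-1}|\le L\pm1]=p(1\pm b).
\end{equation}
In particular $\bar\chi(z)=p(1+bk)$ for $k\le1$.

\begin{lemma}\label{lem:pair}
Let $C'\ne\pm C$ be clusters of a clustered instance. Let $z,z'$ be the vectors of values of the literals of a fresh row on $\sigma(C),\sigma(C')$. The following hold uniformly.
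\begin{enumerate}
\item $\E[(\chi-\bar\chi)(z)(\chi-\bar\chi)(z')]=(1+o(1))\binom d2p^2\theta^2R^2$.
\item Let $a,a'\in\{\pm1\}$ and replace $(z_1,z_1')$ by $(a\eps_1,a'\eps_1)$. Then $\E[\chi(z)\chi(z')]=h_0+aa'h_1$, where $h_0=p^2+O(d\eta)$ and $h_1=(1+o(1))dp^2\theta^2R$ do not depend on $a,a'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the positions of the zeros in $z$ and $z'$. A slot that is nonzero in both has $\E z_sz_s'=(1+O(\eta))R$. Expand $\chi(z)$ and $\chi(z')$ in their nonzero entries, with Fourier coefficients $\widehat\chi$ and $\widehat\chi'$. The signs are uniform, so the conditional expectation of the product is
\[
\sum_I\widehat\chi(I)\widehat\chi'(I)\prod_{s\in I}\E z_sz_s'.
\]
Here $I$ ranges over sets of even size consisting of slots that are nonzero in both. By Parseval's identity $\sum_I|\widehat\chi(I)\widehat\chi'(I)|\le1$. With probability $1-O(d\eta)$ there are no zeros, and then $\widehat\chi=\widehat\chi'=\widehat\psi$.

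For (1), remove $I=\emptyset$. This leaves $\binom d2p^2\theta^2R^2+O(d\eta R^2+R^4)$. For (2), the sets with $1\notin I$ give $p^2+O(d\eta)$. Those with $1\in I$ give $aa'\big((d-1)p^2\theta^2R+O(d\eta|R|+|R|^3)\big)$.
\end{proof}

\subsection{Clustering}
Condition on a given $x$ being a solution. Since the signs are uniform, the variables $i_s$ remain independent and uniform, and they are independent of the values $\eps_sx_{i_s}$. Call a slot \emph{blocking} if reversing its value alone would violate its row. Each slot is blocking with probability $b$.

Call a set $U$ of variables \emph{closed} if no row has exactly one slot in $U$ with that slot blocking. Unions of closed sets are closed. The set on which another solution differs from $x$ is closed. Sets of this kind are standard in the study of frozen variables; see for example \cite{Mol12}.

\begin{proof}[Proof of Proposition \ref{prop:structure}]
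The expected number of ordered pairs of solutions at distance $u=\gamma n'$ is
\begin{equation}\label{eq:pairs}
\E X\binom{n'}u\big(q(\gamma)/p\big)^{m'}.
\end{equation}
By symmetry we may take $\gamma\le1/2$. Fix a small $\delta>0$ and consider four ranges.

\emph{Range $\gamma\le d^{-3}$.} A given set of size $u$ is closed with probability
\[
\big(1-db\gamma(1-\gamma)^{d-1}\big)^{m'}\le\exp\big(-u(1-d^{-2})m'db/n'\big)\le(2f)^u.
\]
So this range contributes at most $(e^{2nf}-1)\E X$ pairs of distinct solutions. For $u\ge\eta n'/2$ we have $\binom{n'}u(2f)^u\le(4ef/\eta)^u\le e^{-u}$, while $\log\E X=o(\eta n)$. Hence, with probability $1-e^{-\Omega(\eta n)}$, no solution has a closed set with size in $[\eta n'/2,n'/d^3]$.

\emph{Range $d^{-3}\le\gamma\le\delta$.} If $\gamma\le1/d$, then $1-q/p\ge db\gamma(1-\gamma)^{d-1}=\Omega(\gamma\sqrt d)$. If $\gamma\ge1/d$, take an unconditioned row, and let $Y$ be the sum of the values in the slots where the two points differ. Then $\E Y^2=\gamma d$ and $\E Y^4\le4\gamma^2d^2$. For small $\delta$, with probability $\Omega(1)$ there are at most $d/2$ such slots and $\sqrt{\gamma d/2}\le|Y|\le L$. The sum over the other slots then lies in $(L-|Y|,L+|Y|]$ with probability $\Omega(\sqrt\gamma)$. In that case exactly one of the two points satisfies the row, so $1-q/p=\Omega(\sqrt\gamma)$. Since $\log\binom{n'}u\le u\log(e/\gamma)$, in both cases \eqref{eq:pairs} is at most $e^{-u}\E X$ when $\delta$ is small.

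\emph{Range $\delta\le\gamma\le1/2-\delta$.} The central limit theorem and the monotonicity of $q$ give $q\to q_\infty$ uniformly. By \eqref{eq:ALS}, the quantity \eqref{eq:pairs} is at most $e^{-\Omega(n)}\E X$.

\emph{Range $\gamma\ge1/2-\delta$.} Write $r=1-2\gamma$. Then $q/p^2\le1+\binom d2\theta^2r^2+r^4/p^2$. Fix $\rho<\rho_1<\rho_2<1$. For small $\delta$, \eqref{eq:theta} gives $(q/p^2)^{m'}\le e^{\rho_1n'r^2/2}$. For $r=B_{n'}/n'$ we have $\E e^{\rho_2n'r^2/2}\le(1-\rho_2)^{-1/2}$. So this range contributes $O((\E X)^2)$ pairs, of which $e^{-\Omega(\eta n)}(\E X)^2$ have $r^2>\eta$.

Summing over the ranges proves (2). Moreover, with probability $1-n^{-\omega(1)}$, any two solutions $x,y$ either satisfy $(x\cdot y/n')^2\le\eta$ or have $x$ at distance less than $\eta n'/2$ from $\pm y$. By the triangle inequality each cluster then has diameter less than $\eta n'/2$. For $x\in C$, the set $F(C)$ is thus a union of closed sets of size less than $\eta n'/2$. If $|F(C)|>\eta n'$, some partial union is a closed set with size in $[\eta n'/2,\eta n']$, which we have excluded. This proves (1).

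For (3) we use a lemma of Paturi, Pudl\'ak, and Zane \cite{PPZ99}: every nonempty $C\subseteq\{\pm1\}^{n'}$ satisfies $\sum_{x\in C}2^{-\deg x}\ge1$, where $\deg x$ counts the hypercube neighbors of $x$ in $C$. Applying this to each cluster gives
\[
\E N\le\E X\cdot\E[2^{-\deg x}\mid x\text{ is a solution}].
\]
Reveal the values of all slots. By Hoeffding's inequality, the number $J$ of blocking slots is at most $m'db+n'$ except with probability $e^{-\Omega(n/d^2)}$. Next reveal the variables in the other slots. The number of variables now repeated within a row is dominated by $\mathrm{Bin}(m'd,d/n')$, so it is at most $n'/2$ except with probability $e^{-n}$. Any other variable can be flipped if it receives no blocking slot. The indicators of empty bins are negatively associated \cite{DR98}. So the conditional expectation of $2^{-\deg x}$ is at most $\exp(-\frac{n'}4(1-1/n')^J)=e^{-\Omega(nf)}$. This proves (3), since $nf+1=o(n/d^2)$.
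\end{proof}

\subsection{The effect of one row}

\begin{proof}[Proof of Lemma \ref{lem:row}]
Pick $x_C\in C$ for each $C\in\cC$.

For (2), consider the events that the values of the literals on $x_C$ lie in $A$. By Fourier expansion, the events for $C$ and $C'$ have covariance at most $|x_C\cdot x_{C'}|/n'$. So the number that occur has variance at most $\sqrt\eta|\cC|^2+2|\cC|\le3\sqrt\eta V^2$. This number differs from $|\cC'|$ by at most the number of touched clusters, whose mean is at most $d^2\eta V$. This proves (2).

For (1), it suffices to fix $\delta>0$ and obtain error $\delta V$ with probability $1-n^{-\omega(1)}$. We may assume $|\cC|\ge\delta V$. Then the average of $|x_C\cdot x_{C'}|/n'$ over $\cC^2$ is at most $2\sqrt\eta$.

Fix a large $k_0=k_0(\delta)$. Call a set $I$ of between $1$ and $k_0$ slots \emph{bad} if the average over $\cC$ of $\prod_{s\in I}(x_C)_{i_s}$ exceeds $d^{-k_0}$ in absolute value. Also call a single slot bad if its variable is free in more than a $d^{-2}$ fraction of $\cC$. The mean square of the first average is the average of $(x_C\cdot x_{C'}/n')^{|I|}$. So $I$ is bad with probability at most $2d^{2k_0}\sqrt\eta+d^2\eta$.

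Disjoint sets are bad independently. With $K=\lceil\sqrt{\log n}\rceil$, there are therefore $K$ disjoint bad sets with probability at most $\eta^{K/3}$. By \eqref{eq:range}, this is $n^{-\omega(1)}$ and $K=o(\sqrt d)$. Outside this event, delete a maximal disjoint family of bad sets. This removes $o(\sqrt d)$ slots and leaves no bad set.

Let $y_C$ be $d^{-1/2}$ times the sum of the remaining literals on $x_C$. Expanding the power shows that, for $k\le k_0$, the average of $y_C^k$ over $\cC$ is $\E Z^k+o(1)+O(d^{k/2-k_0})$. The Gaussian law is determined by its moments. Thus, for large $k_0$, the empirical law of the $y_C$ is within $\delta/10$ of $\cN(0,1)$ in Kolmogorov distance. The remaining literals touch at most a $1/d$ fraction of $\cC$. For every other cluster, $x\cdot M/\sqrt d=y_C+o(1)$ for all $x\in C$. This proves (1).
\end{proof}

\subsection{Gaussian convergence}
In a near-critical instance $D_i\sim\mathrm{Bin}(m'd,1/n')$. Since $b^2d=O(1)$,
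\begin{equation}\label{eq:tmoments}
\E t_i^k\le\exp\big(-(kb-O(b^2))m'd/n'\big)=O(f^k)\qquad\text{for }k\le4.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The expected number of present $k$-cycles is
\begin{equation}\label{eq:lambda}
\lambda_k=(1+o(1))\frac{(\alpha d^2)^k}{2k}\to\infty .
\end{equation}
Suppose two distinct potential cycles of length at most $K$ share a row. Form a bipartite multigraph whose vertices are their rows and the classes of slots forced to carry the same variable, and whose edges are their slots. This graph is connected, has minimum degree at least $2$, and is not a cycle. So it has more edges than vertices. Hence the expected number of such pairs that are both present is $d^{O(1)}/n=o(1)$.

Cycles on disjoint sets of rows are independent. So the number of present $k$-cycles is $(1+o(1))\lambda_k$ with high probability, and the signed count has variance $\lambda_k+o(1)$. Now condition on the variables in all slots, which determine $T$. With high probability the present cycles of length at most $K$ use disjoint rows, and then their signs are independent. Thus $(Y_1,\dots,Y_K)$ is asymptotically standard Gaussian and independent of $T$.

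It remains to treat $T$. Put $\Lambda=md/n$ and $f'=e^{-b\Lambda}=(1+o(1))f$. By \eqref{eq:limits}, $b^2\Lambda\to\rho/\kappa^2$. Let $g(k)=(1-b)^k+bf'k$. Throw balls into $n$ bins, and let $S_r$ be the sum of $g$ over the loads after $r$ balls. Then $S_{md}$ is distributed as $-2T$ plus a constant.

For an independent $P\sim\mathrm{Poisson}(md)$, the variable $S_P$ is a sum of $n$ independent terms. Each has variance $f'^2(e^{b^2\Lambda}-1-b^2\Lambda)=(4v+o(1))f^2$ and centered fourth moment $O(f^4)$. So $S_P$ is asymptotically normal.

With high probability $|P-md|\le d\sqrt n$. In this range of $r$, the increment $S_{r+1}-S_r$ equals $b(f'-(1-b)^D)$, where $D$ is the current load of the chosen bin. Its $L^2$ norm is $O(f)$. The average of $(1-b)^D$ over the bins has mean $f'(1+O(bd/\sqrt n))$, and by negative association it has variance $O(f^2/n)$. So the conditional mean of the increment has $L^2$ norm $O(f/\sqrt n)$. Separating the drift from the martingale part, $S_P-S_{md}$ is of order at most $df+(d\sqrt n)^{1/2}f=o(\sqrt nf)$ in probability. Finally $\Var T=O(nf^2)$, so the centering may be taken to be $\E T$.
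\end{proof}

\section{Cavity computations}\label{sec:cavity}

Fix $m$ satisfying \eqref{eq:m}. Every instance $G$ in this section has $n'$ variables and $m'$ rows, where $n-2d\le n'\le n$ and $0\le m-m'=O(d^2)$. Such sizes are near-critical, and all estimates are uniform over them. Put
\[
\nu=e^{3d}2^{n'-n}p^{\,m'-m}\ge e^d,\qquad V=N+\nu,\qquad w=N/V .
\]
The term $\nu$ acts as a supply of ideal clusters, multiplied by exactly $p$ for each new row and by $2$ for each new variable. At size $(n,m)$ we have $\Phi=\log V$. For functions of one or two clusters write
\[
\av{g}=\frac1V\sum_Cg(C),\qquad \av{g}=\frac1{V^2}\sum_{C,C'}g(C,C').
\]
Let $\pi_i=\av{\one[i\in F(C)]}$, so that $\av Q=\frac1{n'}\sum_i\pi_i^2$.

Condition on the set of slots that carry the last variable $n'$, and let $D$ be the number of rows in which it appears. By \eqref{eq:range} and the Chernoff bound, $D_{n'}=(1+o(1))\alpha d$ with probability $1-n^{-\omega(1)}$. Given this, call the configuration \emph{simple} if $D=D_{n'}$ and \emph{double} if $D=D_{n'}-1$. It is double with probability $O(d^2/n)$. It is neither simple nor double with probability $O(d^4/n^2)=o(\phi^2)$.

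The other rows form a random instance $G^\circ$ of size $(n'-1,m'-D)$, whose quantities we mark with $\circ$. Note that $\nu=2p^D\nu^\circ$. If $G^\circ$ is clustered, the clusters of $G$ are the nonempty sets of solutions lying above the clusters $C$ of $G^\circ$. For $a\in\{\pm1\}$, let $\zeta_a(C)$ be the indicator that $(x,a)$ solves $G$ for some $x\in C$.

\subsection{Free variables}

\begin{lemma}\label{lem:free}
Given a simple configuration and a clustered $G^\circ$, with probability $1-O(\eta^3)$ we have
\begin{equation}\label{eq:V}
V=(2+o(1))p^DV^\circ,\qquad \pi_{n'}=(w+o(1))t_{n'}.
\end{equation}
Unconditionally, $\E(\pi_i-wt_i)^2=o(\phi^2)$ and $\E\av Q=O(\phi^2)$.
\end{lemma}

\begin{proof}
Reveal the $D$ rows one at a time. Let $\cC_j^\pm$ consist of the clusters of $G^\circ$ containing some $x$ for which $(x,\pm1)$ satisfies the first $j$ of these rows. Let $\cC_j^0=\cC_j^+\cap\cC_j^-$. Put $p_\pm=p$ and $p_0=p(1-b)$, and for $a\in\{+,-,0\}$ define
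\[
V_j^a=|\cC_j^a|+\nu^\circ p_a^j\ge e^{d-O(\sqrt d)}\ge1/\eta .
\]

Each row has $d-1$ fresh literals besides the last variable. For an untouched cluster in $\cC_j^a$, membership of $\cC_{j+1}^a$ is determined by their values. It has probability $p_a$, by \eqref{eq:b} in the case $a=0$. Both parts of Lemma~\ref{lem:row} therefore apply to the ratio $V_{j+1}^a/(p_aV_j^a)$. By part (1), all these ratios are $1+o(1)$ with probability $1-O(n^{-9})$. By part (2), each is $1+O(d^{-2})$ with conditional probability at least $1-d^2\eta^{1/5}$. For each $a$, the chance that the sharper estimate fails $20$ or more times is at most $(Dd^2\eta^{1/5})^{20}\le\eta^3$.

So with probability $1-O(\eta^3)$ we have $V_D^a=(1+o(1))p_a^DV^\circ$ for all three $a$. Then
\begin{align*}
V&=V_D^++V_D^--|\cC_D^0|=(2+o(1))p^DV^\circ,\\
\pi_{n'}&=\frac{V_D^0-\nu^\circ p_0^D}{V}=(1+o(1))t_{n'}-(1-w)t_{n'}.
\end{align*}
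This proves \eqref{eq:V}.

In a double configuration, reveal last the row containing the variable twice. The argument above applies to the other rows. By Lemma~\ref{lem:row}(1) the last row multiplies $V^+$ by $p+o(1)$, and it can only shrink $\cC^0$. So $\pi_{n'}=O(t_{n'})$ with probability $1-O(\eta^3)$. Combining the cases and using \eqref{eq:tmoments},
\[
\E(\pi_{n'}-wt_{n'})^2\le o(\E t_{n'}^2)+O\big(\E[t_{n'}^2\one_{\rm double}]\big)+o(\phi^2)=o(\phi^2).
\]
The last two claims follow by symmetry among the variables.
\end{proof}

\subsection{Overlaps}

\begin{lemma}\label{lem:overlap}
At size $(n,m-1)$ we have $\E\av{R^2}\le\dfrac1{(1-\rho)n}+o(\phi^2)$.
\end{lemma}

\begin{proof}
Write $r(n',m')=\E\av{R^2}$ and $\Gamma=\frac1{n'-1}\sum_{j<n'}\av{\sigma_{n'}\sigma_j}^2\in[0,1]$. We have $\av{R^2}=n'^{-2}\sum_{i,j}\av{\sigma_i\sigma_j}^2$, so symmetry gives
\[
r(n',m')\le1/n'+\E\Gamma .
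\]
If $G$ is clustered then $\Gamma\le\av{|R|}+O(1/n)=O(\sqrt\eta)$. Hence double configurations contribute $O(d^2\sqrt\eta/n)=o(\phi^2)$ to $\E\Gamma$. We may therefore condition on a simple configuration and a clustered $G^\circ$.

The cluster above $C$ has last pattern coordinate $\zeta(C)=\zeta_+(C)-\zeta_-(C)$, and $\zeta(C)=0$ if $C$ dies. Its $j$th coordinate is $\sigma_j(C)$ unless $j\in F(C)$ and the $D$ rows touch $C$. On the event \eqref{eq:V}, the triangle inequality gives $\sqrt\Gamma\le(1+o(1))(\sqrt{\Gamma_1}+\sqrt{\Gamma_2})$, where
\[
\Gamma_1=\frac{\av{\zeta(C)\zeta(C')R}^\circ}{4p^{2D}},\qquad
\Gamma_2=\frac{\av{\one[C,C'\text{ survive and are touched}]\,Q}^\circ}{4p^{2D}}.
\]
Both are averages of squares, so we may drop the event \eqref{eq:V} when taking their expectations. A cluster survives with probability at most $2(p+d\eta)^D=O(p^D)$. So the pairs $C'=\pm C$ contribute $O(1/(p^DV^\circ))=O(e^{-d})$ to each expectation.

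Now fix $C'\ne\pm C$. Let $\widetilde\zeta_a(C)$ be the product over the $D$ rows of $\chi$, evaluated on the pattern $(\sigma(C),a)$. Then $\zeta_a(C)\le\widetilde\zeta_a(C)$, with equality if at most one slot of these rows lies in $F(C)$. The rows are independent, so Lemma~\ref{lem:pair}(2) gives
\[
\E\widetilde\zeta_a(C)\widetilde\zeta_{a'}(C')=(h_0+aa'h_1)^D=(1+o(1))p^{2D}.
\]
To compare $\zeta_a$ with $\widetilde\zeta_a$, take a union bound over pairs of slots lying in $F(C)\cup F(C')$, and discard the constraints of the at most two rows involved. The error is $O(d^4\eta^2p^{2D})$. Since $Dh_1=o(1)$, we obtain from \eqref{eq:theta} that
\begin{align*}
\E\zeta(C)\zeta(C')&=2(h_0+h_1)^D-2(h_0-h_1)^D+O(d^4\eta^2p^{2D})\\
&=4p^{2D}\big((\rho+o(1))R+O(d^4\eta^2)\big).
\end{align*}
A union bound over single slots shows in the same way that both clusters survive and $C$ is touched with probability $O(d^2\eta p^{2D})$. Using $|R|\le2\sqrt\eta$, we get
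\[
\E[\Gamma_1\mid G^\circ]\le(\rho+o(1))\av{R^2}^\circ+O(d^4\eta^{5/2}+e^{-d}),\qquad
\E[\Gamma_2\mid G^\circ]=O\big(d^2\eta\av Q^\circ+e^{-d}\big).
\]
Here $\eta^{5/2}=\phi^{2.25}$, and $\E\av Q^\circ=O(\phi^2)$ by Lemma~\ref{lem:free}. Therefore
\[
r(n',m')\le\frac1{n'}+(\rho+o(1))\max_{D\le2\alpha d}r(n'-1,m'-D)+o(\phi^2).
\]
Iterate this $d$ times, using $\rho<1$ and $r\le1$.
\end{proof}

\subsection{Variance and covariances}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
We begin with $\cE$, which by symmetry is $m$ times the contribution of the last row. In this part, $V,w,\pi_i,t_i$ and $\av\cdot$ refer to the instance $G$ formed by the first $m-1$ rows. Since $\Phi$ and $T$ are $O(n)$, events of probability $O(n^{-10})$ are negligible. In particular we may assume that $G$ is clustered.

Let $\Xi=e^\Phi/(pV)$. Then $\Xi=1+\av{\one[C\text{ survives}]-p}/p$. Let $k(C)$ be the number of slots of the last row in $F(C)$. If $k(C)\le1$, the survival indicator equals $\chi$, and $\bar\chi=p(1+bk(C))$. Hence
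\[
\Xi=1+\Psi+b\sum_{s=1}^d\pi_{i_s}+O(d)\av{\one[k(C)\ge2]},\qquad \Psi=\frac{\av{\chi-\bar\chi}}p .
\]
The event that $k(C),k(C')\ge2$ is witnessed by two pairs of slots. These share zero, one or two slots, and the corresponding probabilities are at most $\eta^4$, $\eta^2Q$ and $Q^2$. So the event has probability at most $d^4(\eta^4+\eta Q)$. By Lemma~\ref{lem:free}, the last term of $\Xi$ has $L^2$ norm $o(\phi)$.

We have $\E[\Psi\mid G]=0$. The pairs $C'=\pm C$ contribute $O(e^{-d})$ to $\E\Psi^2$. Lemma~\ref{lem:pair}(1), Lemma~\ref{lem:overlap} and \eqref{eq:theta} then give
\begin{equation}\label{eq:Psi}
m\,\E\Psi^2\le\frac{\rho}{2(1-\rho)}+o(n\phi^2).
\end{equation}
For a vector $y$ determined by $G$, with coordinate average $\bar y$, write $S(y)=b\sum_s(y_{i_s}-\bar y)$. Since $b^2d=O(1)$, we have $\E S(y)^2=O(\frac1n\sum_i\E y_i^2)$. Thus $\Xi-\E[\Xi\mid G]$ equals $\Psi+S(\pi)$ up to an error $o(\phi)$ in $L^2$, and it has $L^2$ norm $O(\phi)$.

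By Lemma~\ref{lem:row}(1), $\Xi=1+o(1)$ outside a negligible event, and there
\[
\log\Xi-\log\E[\Xi\mid G]=(1+o(1))(\Xi-\E[\Xi\mid G]).
\]
The last row increases $T$ by $b\sum_st_{i_s}+O(b^2)\sum_{s\ne s'}\one[i_s=i_{s'}]t_{i_s}$. The second term has $L^2$ norm $O(df/\sqrt n)=o(\phi)$. So, up to functions of $G$ and errors $o(\phi)$ in $L^2$,
\[
\Phi=\Psi+S(\pi),\qquad \Phi-T=\Psi+S(\pi-t).
\]
The first identity gives $\Var\Phi\le\cE(\Phi)=O(n\phi^2)$.

Assume now that $e^{-3d}N_m\to\infty$ in probability. For fixed $k$ we have $N_{m-k}\ge N_m$ with high probability, so $w\to1$ in probability at size $(n,m-k)$. Lemma~\ref{lem:free} and \eqref{eq:tmoments} then give $\|\pi_i-t_i\|_2=o(\phi)$. Now \eqref{eq:dirichlet} follows from \eqref{eq:Psi}.

For \eqref{eq:cov}, fix a potential $k$-cycle on the last $k$ rows and condition on its presence. Let $V$ and $w$ now refer to the first $m-k$ rows. At each of the $k$ shared variables, condition also on the product of the two signs. This fixes the sign $\xi$ of the cycle. The $k$ rows are then a function of $k(d-1)$ independent literals, and they are satisfied when the values of these literals lie in a set $A$.

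Expand each of the $k$ copies of $\psi$ in its Fourier series. A term has nonzero mean only if it uses no unshared slot, an even number of slots from each row, and both or neither of the two slots at each shared variable. Only the empty term and the full cycle qualify. So $A$ has density $p^k(1+\xi\theta^k)$, and Lemma~\ref{lem:row}(2) gives
\[
\E\big|e^\Phi/V-p^k(1+w\xi\theta^k)\big|=O(\eta^{1/5}).
\]
A row is satisfied whenever its $d-2$ unshared literals sum to at most $L-2$ in absolute value. So $k$ applications of Lemma~\ref{lem:row}(1) show that $e^\Phi/V\ge(p/2)^k$ outside a negligible event. We may therefore take logarithms. Averaging over $\xi$, which is uniform and independent of the first $m-k$ rows, we get
\[
\E[\xi\Phi\mid\text{the cycle is present}]=\frac12\E\log\frac{1+w\theta^k}{1-w\theta^k}+O(\eta^{1/5})=(1+o(1))\theta^k .
\]
Sum over the potential cycles, and recall that the signed count has variance $\lambda_k+o(1)$. By \eqref{eq:lambda} and \eqref{eq:theta},
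\[
\Cov(\Phi,Y_k)^2=(1+o(1))\lambda_k\theta^{2k}\to\frac{\rho^k}{2k}.\qedhere
\]
\end{proof}

\end{document}
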